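\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fP}{\mathbb P}
\newcommand{\ep}{\epsilon_n}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\cM}{\mathcal M_n}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}{[\![1,p]\!]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Coherence of Gaussian matrices with a transition band wider than the central band: the sharp threshold for the Gumbel limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
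\maketitle

\noindent\underline{Abstract:}

{\footnotesize\noindent
Boucher, Chauveau and Zani obtained a Gumbel limit for the $\tau$-coherence of an $(n\times p)$ Gaussian matrix whose correlation matrix has a central band of width $\tau=p^{o(1)}$, followed by a transition band of width $K=O(p^\nu)$ with entries $\ep\sim\gamma\sqrt{\log p/n}$. Their assumptions require $\nu<1/36$. We determine how far this limit can be extended. Let $\log p=o(n^{1/3})$, $\gamma\ne0$, $\tau\le K$, $\tau=p^{t+o(1)}$ and $K=p^{\nu+o(1)}$ with $\nu<1$, and put $\gamma^*=2(1-t)-\sqrt{2(1-t)(1+\nu-2t)}$. If $|\gamma|>\gamma^*$, the limit fails for every choice of the central band. If $|\gamma|<\gamma^*$ and $K|\ep|=o(\tau)$, we construct a central band for which it holds; the bound $K|\ep|=O(\tau)$ is necessary for the model to exist. For $t>0$ the threshold lies strictly beyond the one given by the expected number of exceedances, and for $t=\nu$ it equals $(2-\sqrt2)(1-\nu)$. The proofs use a truncated Chen--Stein method, an interpolation between spiked matrix models, and Ehrhard's inequality.\par}

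\section{Introduction}

When there are many more variables than observations, the largest entry of the empirical correlation matrix is a basic tool of inference. It is used to test independence or bandedness of a covariance matrix and, under the name of coherence, it controls sparse recovery in compressed sensing (see \cite{CJ11} for both applications). The tests are calibrated with a Gumbel law. It is therefore natural to ask how much correlation can lie outside the band while this law stays exactly the same.

Let us fix the framework. The rows of an $(n\times p)$ matrix are independent copies of a Gaussian vector with correlation matrix $\Sigma=(r_{ij})$. We write $X^1,\dots,X^p\in\R^n$ for the columns and $\overline{X^i}$ for their empirical means. The Pearson coefficients are
\[
\rho_{ij}=\frac{(X^i-\overline{X^i}\mathbf 1_n)\cdot(X^j-\overline{X^j}\mathbf 1_n)}{\|X^i-\overline{X^i}\mathbf 1_n\|\,\|X^j-\overline{X^j}\mathbf 1_n\|}.
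\]
They do not depend on the means and the variances, which we set to $0$ and $1$.

\begin{defn}
The $\tau$-coherence is $L_{n,\tau}=\max_{|i-j|\ge\tau}|\rho_{ij}|$. A sequence of correlation matrices has the Gumbel limit if, for all $y\in\R$,
\begin{equation}\label{G}
\fP\big(nL_{n,\tau}^2-4\log p+\log\log p\le y\big)\longrightarrow e^{-\lambda(y)},\qquad \lambda(y)=\frac{e^{-y/2}}{\sqrt{8\pi}}.
\end{equation}
\end{defn}

For independent columns, \eqref{G} goes back to Jiang \cite{Jia04}. Cai and Jiang \cite{CJ11} proved it when $r_{ij}=0$ for $|i-j|\ge\tau$. They assumed that $\log p=o(n^{1/3})$, that $\tau=p^{o(1)}$, and that for some $\delta\in]0,1[$ the set
\[
\Gamma_{p,\delta}=\{i:\ |r_{ij}|>1-\delta\text{ for some }j\neq i\}
\]
has $o(p)$ elements. Shao and Zhou \cite{SZ14} then treated non-Gaussian entries. Boucher, Chauveau and Zani \cite{BCZ21} inserted a transition band between the central band and the zero entries.

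\begin{defn}
We denote by $\cM$ the set of $(p\times p)$ correlation matrices such that
\[
r_{ij}=\ep\quad\text{if }\tau\le|i-j|\le\tau+K,\qquad\qquad r_{ij}=0\quad\text{if }|i-j|>\tau+K.
\]
Apart from positive semidefiniteness, nothing is asked of the central band $0<|i-j|<\tau$.
\end{defn}

Theorem 2.1 of \cite{BCZ21} gives \eqref{G} in this model under the three assumptions of Cai and Jiang, when $\ep\sim\gamma\sqrt{\log p/n}$ with $|\gamma|<2-\sqrt2$, and $K=O(p^\nu)$ with
\begin{equation}\label{BCZ}
\nu<\min\Big(\frac13\Big(1-2|\gamma|+\frac{\gamma^2}2\Big),\ \frac{\delta^2(2-\delta)^2}{36}\Big).
\end{equation}
Phase transitions are known for other covariance structures. Fan and Jiang \cite{FJ19} studied equicorrelated populations. Heiny, Jiang, Pham and Qi \cite{HJPQ26} extended their results by a Chen--Stein argument with truncation. The transition closest to ours is due to Jiang and Pham \cite{JP23}: for an autoregressive covariance with parameter $\gamma\sqrt{\log p/n}$, the first subdiagonal takes over the maximum at $\gamma=2-\sqrt2$. This is the point where the expected number of large entries on that subdiagonal starts to diverge.

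Our aim is to find the exact threshold in the model of \cite{BCZ21} when $\tau\le K$, over all possible central bands. As soon as $\tau$ is a power of $p$, the expected number of large entries gives the wrong answer. Correlations in the central band can make the large entries of the transition band so clustered that, with high probability, none appears. They cannot be made too strong, however, because the entries outside both bands must still produce the law \eqref{G}. We construct a block model which balances the two effects. Our main task is then to prove that no central band, stationary or not, does better.

Several ideas are borrowed. The block model is a generalized random energy model in the sense of \cite{Der85,BK06}. We analyse it by the Chen--Stein method \cite{AGG89} after a truncation, a device also used in \cite{BK06,HJPQ26}. The converse uses the adaptive interpolation and the overlap concentration argument of \cite{BM19,BMM17}. Those papers deal with product priors, and we add an extraction step in order to handle an arbitrary family of vectors. We also use the concavity of Gaussian quantiles which follows from Ehrhard's inequality \cite{Ehr83}; see \cite{PV18,Che26} for other applications of it to deviation bounds.

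Section \ref{results} states the results and Section \ref{num} evaluates the thresholds. The main theorem is proved in Section \ref{proofs}, using technical statements established in Section \ref{tech}. All limits are taken as $n\to\infty$, and $p,\tau,K,\Sigma$ depend on $n$.

\section{Main result}\label{results}

\begin{defn}
For $0\le t\le\nu<1$, the critical height is
\begin{equation}\label{gstar}
\gamma^*(t,\nu)=2(1-t)-\sqrt{2(1-t)(1+\nu-2t)}=\frac{1-\nu}{1+\sqrt{1-\frac{1-\nu}{2(1-t)}}}.
\end{equation}
\end{defn}

\begin{thm}\label{main}
Assume the following conditions:
\begin{description}
\item[Hyp A:] $p\to\infty$ and $\log p=o(n^{1/3})$.
\item[Hyp B:] $\ep\sim\gamma\sqrt{\log p/n}$ with $\gamma\neq0$.
\item[Hyp C:] $1\le\tau\le K$, $\tau=p^{t+o(1)}$ and $K=p^{\nu+o(1)}$, with $0\le t\le\nu<1$.
\end{description}
\begin{enumerate}
\item[(i)] If $|\gamma|<\gamma^*(t,\nu)$ and $K|\ep|=o(\tau)$, then for large $n$ there are positive definite matrices $\Sigma\in\cM$, with off-diagonal entries bounded away from $\pm1$, for which \eqref{G} holds.
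\item[(ii)] If $|\gamma|>\gamma^*(t,\nu)$, then \eqref{G} fails for every sequence of matrices $\Sigma\in\cM$.
\end{enumerate}
\end{thm}

The second expression in \eqref{gstar} shows that $\gamma^*$ increases strictly with $t$, from
\[
\gamma^*(0,\nu)=2-\sqrt{2(1+\nu)}\qquad\text{to}\qquad\gamma^*(\nu,\nu)=(2-\sqrt2)(1-\nu).
\]
For $|\gamma|<2$, the expected number of inner products in the transition band which exceed the level of \eqref{G} is $p^{1+\nu-(2-|\gamma|)^2/2+o(1)}$, by \cite[Section 5.3]{BCZ21}. Hence in the range $\gamma^*(0,\nu)<|\gamma|<\gamma^*(t,\nu)$ this expectation grows like a power of $p$, and the matrices of (i) nevertheless have the Gumbel limit.

When $t=0$, the central band need not be specially chosen.

\begin{prop}\label{tzero}
Assume Hyp A--C with $t=0$ and $|\gamma|<\gamma^*(0,\nu)$. Then \eqref{G} holds for every sequence $\Sigma\in\cM$ such that $|\Gamma_{p,\delta}|=o(p)$ for some $\delta\in]0,1[$.
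\end{prop}

Thus \eqref{BCZ} can be replaced by $\nu<1-2|\gamma|+\gamma^2/2$, and by Theorem \ref{main}(ii) no larger bound is possible. The next statement shows that the two growth conditions in (i) cannot be much relaxed, because the model would become empty.

\begin{prop}\label{exist}
Assume that $\ep\to0$, $\tau+K=o(p)$ and $\cM\ne\emptyset$. Then, for large $n$,
\[
K|\ep|\le5\tau\qquad\text{and}\qquad|\ep|\log(K+2)\le4.
\]
\end{prop}

Under Hyp B and Hyp C with $\nu>0$, the second inequality forces $\log p=O(n^{1/3})$. The first one gives $K=O(\tau\sqrt{n/\log p})$. In particular, if $p$ grows faster than every power of $n$, then necessarily $t=\nu$, and the threshold is the straight line $|\gamma|=(2-\sqrt2)(1-\nu)$.

\begin{rem}
We do not treat the critical case $|\gamma|=\gamma^*$, the case $\tau>K$, or statement (i) when $K|\ep|$ has the exact order of $\tau$. For $t>0$, statement (i) concerns a particular central band.
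\end{rem}

\section{Numerical aspects}\label{num}

The table gives the supremum of the exponents $\nu$ allowed by each threshold. The values come directly from the formulas, and the first row uses the most favourable $\delta$.

\begin{center}
\begin{tabular}{l|ccccc}
$|\gamma|$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\ \hline
Condition \eqref{BCZ} & 0.028 & 0.028 & 0.028 & 0.028 & 0.028\\
$t=0$: \ $1-2|\gamma|+\gamma^2/2$ & 0.805 & 0.620 & 0.445 & 0.280 & 0.125\\
$t=\nu$: \ $1-|\gamma|/(2-\sqrt2)$ & 0.829 & 0.659 & 0.488 & 0.317 & 0.146
\end{tabular}
\end{center}

For an example, take $p=\lfloor\exp(n^{1/3.5})\rfloor$, as in the simulations of \cite{BCZ21}, and $\tau=K=\lfloor\sqrt p\rfloor$. Then $\gamma^*=0.2928\dots$ For $\gamma=0.28$ the transition band has $p^{0.0208+o(1)}$ exceedances on average, yet \eqref{G} holds for a suitable central band. For $\gamma=0.30$ it holds for none.

\section{Proof of the main result}\label{proofs}

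Hyp A--C are in force throughout this section. We first introduce auxiliary variables, then treat the construction, and finally prove the converse.

\subsection{Notations}

\begin{itemize}
\item $\ell=\log p$, $u(y)=\sqrt{4\ell-\log\ell+y}$, and $\sigma$ is the sign of $\gamma$.
\item $I_K=\{(i,j)\in\ip^2:\tau\le j-i\le\tau+K\}$ and $I_0=\{(i,j)\in\ip^2:j-i>\tau+K\}$. Thus $|I_K|=p^{1+\nu+o(1)}$ and $|I_0|\sim p^2/2$. Pairs are written $\al=(i,j)$ and $\be=(i',j')$.
\item $F_\al=(X^i\cdot X^j-nr_{ij})/\sqrt n$ and $E_\al=E_\al(y)=\{|X^i\cdot X^j|>\sqrt n\,u(y)\}$.
\item $v_1,\dots,v_p\in\R^p$ are unit vectors with $v_i\cdot v_j=r_{ij}$.
\item $Z_{ij}=G\cdot(v_i\otimes v_j)$, where $G$ is a standard Gaussian vector in $\R^p\otimes\R^p$. Thus $\E Z_\al Z_\be=r_{ii'}r_{jj'}$.
\end{itemize}
We have $\Cov(F_\al,F_\be)=r_{ii'}r_{jj'}+r_{ij'}r_{i'j}$. Since $(j'-i)+(j-i')=(j-i)+(j'-i')$, the last product vanishes for $\al,\be\in I_0$ and has modulus at most $|\ep|$ for $\al,\be\in I_0\cup I_K$.

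\subsection{Auxiliary variables}

As in \cite{CJ11,BCZ21}, we replace the coherence by
\[
V=\max_{(i,j)\in I_0\cup I_K}|X^i\cdot X^j|/\sqrt n .
\]
The next two lemmas are proved in Section \ref{tech}.

\begin{lem}\label{md}
\begin{enumerate}
\item[(a)] Let $\zeta$ be a quadratic form in centered Gaussian variables, minus its mean, and let $\zeta_1,\dots,\zeta_n$ be independent copies of it. If $\Var\zeta\le s^2+o(1)$ and $x_n\to x$, with $s,x>0$, then uniformly in $\zeta$,
\[
\fP\big(|\zeta_1+\dots+\zeta_n|>x_n\sqrt{n\ell}\big)\le p^{-x^2/(2s^2)+o(1)}.
\]
\item[(b)] The probability $\fP(E_\al)$ is the same for all $\al\in I_0$, and $|I_0|\,\fP(E_\al)\to\lambda(y)$.
\item[(c)] $nL_{n,\tau}^2-V^2\to0$ in probability. Hence \eqref{G} holds if and only if $\fP(V\le u(y))\to e^{-\lambda(y)}$ for all $y$.
\end{enumerate}
\end{lem}

\begin{lem}\label{comp}
Let $\emptyset\ne\cI\subset I_0\cup I_K$, and let $(Z'_\al)_{\al\in\cI}$ be a centered Gaussian vector with $\E Z'_\al Z'_\be=r_{ii'}r_{jj'}+o(1)$ uniformly. Then, for each choice of sign,
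\[
\ell^{-1/2}\Big(\max_{\al\in\cI}(\pm F_\al)-\E\max_{\al\in\cI}Z'_\al\Big)\longrightarrow0\quad\text{in }L^2.
\]
\end{lem}

\subsection{Construction of the central band}

We work under the assumptions of (i). Put
\[
z_*=\sqrt{2(1+\nu-2t)},\qquad\theta=\sqrt{1-t}-z_*/2,\qquad x=2-|\gamma|.
\]
Since $\nu<1$, we have $\theta>0$. Moreover $x>2-\gamma^*=2t+z_*\sqrt{1-t}$, and
\[
2-\gamma^*-\theta z_*=1+\nu,\qquad 1-2\theta\sqrt{1-t}+\theta^2=\frac{1+\nu}2.
\]
We can therefore fix $r\in]0,\sqrt{1-t}[$ close to $\sqrt{1-t}$, and then $\eta>0$, such that
\begin{equation}\label{choice}
t+r^2+2\eta<1,\qquad x-\theta(z_*+\eta)>\sqrt{2(1+\nu)(1-2\theta r+\theta^2)}.
\end{equation}

Let $m$ be the power of $2$ in $]\tau/2,\tau]$. We call blocks the dyadic intervals of $\mathbb Z$ of length $m$, and write $a(i)$ for the block of $i$. A dyadic square is a product $J\times J'$ of two dyadic intervals of the same length, at most $m$. The maximal dyadic squares contained in the strip $\{(i,j)\in\mathbb Z^2:\tau\le j-i\le\tau+K\}$ form a partition $\mathcal Q$ of the strip. Let $d_i$ be the number of squares of $\mathcal Q$ with $i\in J\cup J'$.

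The squares with $i\in J$ have disjoint sides $J'\subset[i+\tau,i+\tau+K]$. At most $(K+1)/m$ of these have length $m$. If one has length $2^s<m$, its parent square leaves the strip, so every point of $J'$ is at distance less than $2^{s+2}$ from $i+\tau$ or $i+\tau+K$. This leaves at most $8$ squares for each $s$. The squares with $i\in J'$ are counted in the same way, so
\[
|\ep|\,d_i\le|\ep|\big(2(K+1)/m+16\log_2m\big)\longrightarrow0.
\]
Here we used $K|\ep|=o(\tau)$ and $|\ep|\ell=O(\ell^{3/2}/\sqrt n)$. With independent standard Gaussian vectors $U^a,W^Q,N^i$ of $\R^n$, we define for large $n$
\[
X^i=\sqrt r\,U^{a(i)}+\sqrt{|\ep|}\sum_{Q=J\times J'\in\mathcal Q}\big(\mathbf 1_J(i)+\sigma\mathbf 1_{J'}(i)\big)W^Q+\sqrt{1-r-|\ep|d_i}\;N^i .
\]
The sides of a square of $\mathcal Q$ lie in two different blocks. Hence, for $i<j$ in different blocks, $r_{ij}$ equals $\ep$ if $(i,j)\in I_K$ and $0$ otherwise. For $i<j$ in the same block we have $j-i<\tau$ and $r_{ij}=r+o(1)$. Thus $\Sigma\in\cM$, and $\Sigma$ is positive definite because of the terms $N^i$.

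\begin{lem}\label{hidden}
For this matrix, $\fP(\bigcup_{\al\in I_K}E_\al)\to0$ for every $y$.
\end{lem}

\begin{proof}
The number of pairs of blocks $(a,b)$ which meet $I_K$ is $O(pK/m^2)=p^{z_*^2/2+o(1)}$. By Lemma \ref{md}(a), with probability tending to $1$ they all satisfy $|U^a\cdot U^b|\le(z_*+\eta)\sqrt{n\ell}$. On this event, $E_\al$ implies
\[
\big|X^i\cdot X^j-n\ep-\theta\,U^{a(i)}\cdot U^{a(j)}\big|>\big(x-\theta(z_*+\eta)-o(1)\big)\sqrt{n\ell}.
\]
The summands on the left have variance $1+\ep^2-2\theta r+\theta^2$. By Lemma \ref{md}(a) and \eqref{choice}, the last inequality has probability $O(p^{-1-\nu-c})$ for some $c>0$. We conclude by summing over $I_K$.
\end{proof}

\subsection{Chen--Stein method and proof of Theorem \ref{main}(i)}

We use the following form of \cite[Theorem 1]{AGG89}. Let $(A_\al)$ be a finite family of events, and let $B_\al\ni\al$ be sets of indices such that $A_\al$ is independent of the family $(A_\be)_{\be\notin B_\al}$. Then
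\begin{gather*}
\Big|\fP(\text{no }A_\al\text{ occurs})-e^{-\sum_\al\fP(A_\al)}\Big|\le b_1+b_2,\\
b_1=\sum_\al\sum_{\be\in B_\al}\fP(A_\al)\fP(A_\be),\qquad b_2=\sum_\al\sum_{\be\in B_\al\setminus\{\al\}}\fP(A_\al\cap A_\be).
\end{gather*}
For $\al\in I_0$, let $B_\al$ be the set of $\be\in I_0$ having an index within distance $\tau+K$ of an index of $\al$. Then $|B_\al|\le p^{1+\nu+o(1)}$. Lemma \ref{md}(a), applied to $F_\al\pm F_\be$, shows that for $\al,\be\in I_0$,
\begin{equation}\label{pair}
|r_{ii'}r_{jj'}|\le c+o(1)\quad\Longrightarrow\quad\fP(E_\al\cap E_\be)\le p^{-4/(1+c)+o(1)}.
\end{equation}
Hence, for any events $A_\al\subset E_\al$, both $b_1$ and the part of $b_2$ where $|r_{ii'}r_{jj'}|\le|\ep|$ are at most $p^{\nu-1+o(1)}$, which tends to $0$.

\subsubsection{Truncation}

For $\al=(i,j)\in I_0$, with $a=a(i)$ and $b=a(j)$, put
\[
S_\al=\frac{X^i\cdot X^j}{\sqrt n},\quad S^0_\al=\frac{r\,U^a\cdot U^b}{\sqrt n},\quad S^1_\al=\frac{\sqrt r\,X^i\cdot U^b}{\sqrt n},\quad S^2_\al=\frac{\sqrt r\,U^a\cdot X^j}{\sqrt n}.
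\]
These variables are centered. We have $\Var S_\al=1$ and $\Var S^k_\al=\Cov(S_\al,S^k_\al)=\omega_k$, where $\omega_0=r^2$ and $\omega_1=\omega_2=r$. Define
\[
A_\al=E_\al\cap\big\{|S^k_\al|\le(2\omega_k+\eta)\sqrt\ell\ \text{ for }k=0,1,2\big\}.
\]
The Gaussian vectors defining $A_\al$ are uncorrelated with those defining $A_\be$ for $\be\notin B_\al$, which gives the required independence.

Let $w=\eta/2$. On $E_\al\setminus A_\al$, for some $k$ and some sign,
\[
|(1-w\omega_k)S_\al\pm wS^k_\al|>(2+w\eta-o(1))\sqrt\ell .
\]
This combination has variance at most $1+w^2$. Hence $\fP(E_\al\setminus A_\al)\le p^{-2-\eta^2/2+o(1)}$, and $\sum_\al\fP(A_\al)\to\lambda(y)$.

\subsubsection{Computation of $b_2$}

Only the pairs $\al\ne\be$ with $a(i)=a(i')$ and $a(j)=a(j')$ remain. Take $k=1$ if $i=i'$, $k=2$ if $j=j'$, and $k=0$ otherwise. Then $S^k_\al=S^k_\be$ and $\Cov(S_\al,S_\be)=\omega_k+o(1)$.

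If $A_\al\cap A_\be$ occurs and $S_\al,S_\be$ have opposite signs, then $|S_\al-S_\be|>(4-o(1))\sqrt\ell$, which has probability at most $p^{-4+o(1)}$. If they have the same sign, then
\[
|S_\al+S_\be-S^k_\al|>(4-2\omega_k-\eta-o(1))\sqrt\ell,
\]
and this combination has variance $2-\omega_k+o(1)$. Therefore $\fP(A_\al\cap A_\be)\le p^{-4+2\omega_k+2\eta+o(1)}$. There are at most $p^2m^2$ pairs with $k=0$ and $2p^2m$ pairs with $k\ne0$. Their contribution is at most
\[
p^{2(t+r^2+\eta-1)+o(1)}+p^{t+2r+2\eta-2+o(1)}.
\]
This tends to $0$ by \eqref{choice} and $2r\le1+r^2$. Thus $\fP(\bigcup_{I_0}E_\al)\to1-e^{-\lambda(y)}$. Together with Lemmas \ref{hidden} and \ref{md}(c), this proves Theorem \ref{main}(i).\hfill$\square$

\subsubsection{Proof of Proposition \ref{tzero}}

By Lemma \ref{md}(a), $\sum_{I_K}\fP(E_\al)\le p^{1+\nu-(2-|\gamma|)^2/2+o(1)}\to0$. By Lemma \ref{md}(b), we may also discard the $o(p^2)$ pairs of $I_0$ with an index in $\Gamma_{p,\delta}$. For the other pairs we take $A_\al=E_\al$. Given $\al$, at most $4\tau^2$ pairs $\be\ne\al$ satisfy $|r_{ii'}r_{jj'}|>|\ep|$, and for these $|r_{ii'}r_{jj'}|\le1-\delta$. By \eqref{pair} they contribute at most $p^{2-4/(2-\delta)+o(1)}\to0$ to $b_2$.\hfill$\square$

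\subsection{Consequences of the Gumbel limit}

From now on $\Sigma\in\cM$ is an arbitrary sequence which satisfies \eqref{G}. The first lemma, proved in Section \ref{tech}, says that the transition band cannot contribute to this limit.

\begin{lem}\label{mimic}
For every $y$, $\fP(\bigcup_{\al\in I_K}E_\al)\to0$.
\end{lem}

The constant $1/\sqrt{8\pi}$ now implies that every macroscopic set of columns reaches the maximal level.

\begin{lem}\label{dense}
For every sequence of sets $T\subset\ip$ with $\liminf|T|/p>0$,
\begin{equation}\label{P}
\E\max_{i,j\in T}Z_{ij}\ge(2-o(1))\sqrt\ell .
\end{equation}
\end{lem}

\begin{proof}
For some $c\in]0,1[$ and large $n$, the set $\cI=I_0\cap T^2$ has at least $c|I_0|$ elements. Choose $y$ with $\lambda(y)=c$. By Lemmas \ref{md} and \ref{mimic},
\[
\fP\Big(\bigcup_{\cI}E_\al\Big)\ge\fP\Big(\bigcup_{I_0}E_\al\Big)-\sum_{I_0\setminus\cI}\fP(E_\al)\ge1-e^{-c}-(1-c)c-o(1)\ge\frac{c^2}2-o(1).
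\]
By Lemma \ref{comp}, $\max_\cI|F_\al|=\E\max_\cI Z_\al+o_\fP(\sqrt\ell)$. Since $u(y)\sim2\sqrt\ell$, the claim follows.
\end{proof}

This is information about typical pairs of indices, whereas $I_K$ contains a vanishing proportion of all pairs. The next proposition turns it into information about single indices. It is the key step, and is proved in Section \ref{tech}.

\begin{prop}\label{diag}
Let $v_1,\dots,v_p$ be any unit vectors such that \eqref{P} holds whenever $\liminf|T|/p>0$. Then, for every such sequence $T$ and every $\eta>0$,
\[
\fP\Big(\max_{i\in T}Z_{ii}>(\sqrt2-\eta)\sqrt\ell\Big)=p^{-o(1)}.
\]
\end{prop}

We now take $m=\lceil\tau/3\rceil$ and use the blocks $J_a=[\![(a-1)m+1,am]\!]$, $1\le a\le p/m$. Put $M_a=\max_{i\in J_a}Z_{ii}$.

\begin{lem}\label{tail}
After removing $o(p/m)$ blocks, the following holds uniformly over the remaining blocks, which we call good. For every fixed $z\in]0,\sqrt{2(1-t)}[$,
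\[
\fP\Big(M_a>\big(\sqrt2\,t+z\sqrt{1-t}\big)\sqrt\ell\Big)\ge p^{-z^2/2-o(1)}.
\]
\end{lem}

\begin{proof}
Fix $\eta>0$, and let $T$ be the union of the blocks which violate
\begin{equation}\label{good}
\fP\big(M_a>(\sqrt2-\eta)\sqrt\ell\big)\ge p^{-(1-t)-\eta}.
\end{equation}
By a union bound, $\max_TZ_{ii}$ exceeds $(\sqrt2-\eta)\sqrt\ell$ with probability at most $p^{-\eta+o(1)}$. Proposition \ref{diag}, applied along subsequences, gives $|T|=o(p)$. Hence, if $\eta_n\to0$ slowly enough, all but $o(p/m)$ blocks satisfy \eqref{good} with $\eta=\eta_n$. These are the good blocks.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality \cite{Ehr83} implies that $s\mapsto\Phi^{-1}(\fP(M\le s))$ is concave whenever $M$ is a convex function of a Gaussian vector. So, for any sequence of good blocks, the functions
\[
\chi_n(x)=\ell^{-1/2}\,\Phi^{-1}\big(\fP(M_a\le x\sqrt\ell)\big),\qquad x>0,
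\]
are concave. Put $x_n=\sqrt2-\eta_n$ and $z_0=\sqrt{2(1-t)}$. By \eqref{good}, $\limsup\chi_n(x_n)\le z_0$. For $x'>\sqrt2$, a union bound over $J_a$ gives $\liminf\chi_n(x')\ge\sqrt{x'^2-2t}$. For $0<x<\sqrt2$, concavity at the points $x<x_n<x'$ then yields
\[
\limsup\chi_n(x)\le z_0-(\sqrt2-x)\,\frac{\sqrt{x'^2-2t}-z_0}{x'-\sqrt2}.
\]
As $x'\downarrow\sqrt2$, the quotient tends to $1/\sqrt{1-t}$. Thus $\limsup\chi_n(x)\le(x-\sqrt2\,t)/\sqrt{1-t}$, which is the claim for $x=\sqrt2\,t+z\sqrt{1-t}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

We still assume \eqref{G}, and we show that $|\gamma|\le\gamma^*$. We have $J_a\times J_b\subset I_K$ whenever
\[
\tau+m-1\le(b-a)m\le\tau+K-m+1.
\]
Since $3m\le K+2$, this range contains at least $\max(m,K/3)$ integers. So at least $K/(6m)$ values of $b-a$ are allowed. As $K=o(p)$, each of them gives $(1-o(1))p/m$ pairs of good blocks. We keep the pairs $(a,b)$ in the most frequent residue class modulo $4$ in both coordinates. This leaves a family $\mathcal F$ of at least $p^{1+\nu-2t-o(1)}$ pairs. Let $\cI=\bigcup_{\mathcal F}J_a\times J_b$.

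If $\al$ and $\be$ belong to different rectangles of $\cI$, then $|i-i'|>3m$ or $|j-j'|>3m$, so $|r_{ii'}r_{jj'}|\le|\ep|$. Lemma \ref{comp} therefore applies to the vector $Z'$ obtained by using an independent copy of $Z$ on each rectangle.

Now take two independent copies $Z^{ab},\tilde Z^{ab}$ of $Z$ for each rectangle, and set
\[
Z''_{ij}=(Z^{ab}_{ii}+\tilde Z^{ab}_{jj})/\sqrt2,\qquad(i,j)\in J_a\times J_b.
\]
The vectors $Z'$ and $Z''$ have unit variances and are independent across rectangles. Within a rectangle, $\E Z''_\al Z''_\be=(r_{ii'}^2+r_{jj'}^2)/2\ge\E Z'_\al Z'_\be$. By Slepian's inequality, $\E\max Z'\ge\E\max Z''$.

Fix $0<z<\sqrt{1+\nu-2t}$. Then $z<\sqrt{2(1-t)}$. By Lemma \ref{tail}, on each rectangle the maximum of $Z''$ exceeds $(2t+z\sqrt{2(1-t)})\sqrt\ell$ with probability at least $p^{-z^2-o(1)}$. The rectangles are independent, so with probability tending to $1$ this happens on one of them. The variance of $\max Z''$ is at most $1$. Letting $z\uparrow\sqrt{1+\nu-2t}$, we obtain
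\[
\E\max_\cI Z'\ge\big(2t+\sqrt{2(1-t)(1+\nu-2t)}-o(1)\big)\sqrt\ell=(2-\gamma^*-o(1))\sqrt\ell.
\]
By Lemma \ref{comp},
\[
V\ge\sqrt n\,|\ep|+\max_\cI\sigma F_\al\ge\big(|\gamma|+2-\gamma^*-o_\fP(1)\big)\sqrt\ell .
\]
But \eqref{G} implies $V/\sqrt\ell\to2$ in probability. Hence $|\gamma|\le\gamma^*$.\hfill$\square$

\section{Proofs of technical results}\label{tech}

\subsection{Proof of Lemma \ref{md}}

(a) Write $\zeta=\sum_kc_k(g_k^2-1)$ with independent standard Gaussian $g_k$, so that $\Var\zeta=2\sum c_k^2$. For small $|w|$,
\begin{equation}\label{mgf}
\log\E e^{w\zeta}=\sum_k\Big(-wc_k-\frac12\log(1-2wc_k)\Big)\le\frac{w^2}2\Var\zeta+C|w|^3,
\end{equation}
where $C$ and the range of $w$ depend only on a bound for the variance. Markov's inequality with $w=\pm xs^{-2}\sqrt{\ell/n}$ gives the claim.

(b) For $\al\in I_0$, $X^i\cdot X^j$ is a sum of $n$ independent products of two independent standard Gaussian variables. Since $u(y)=o(n^{1/6})$, Cram\'er's moderate deviation theorem (see \cite[Lemma 6.8]{CJ11}) gives $\fP(E_\al)\sim2(1-\Phi(u(y)))\sim2\lambda(y)/p^2$.

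(c) We follow \cite[Proposition 4.1]{BCZ21}. By (a) and union bounds, $V=O_\fP(\sqrt\ell)$, and both $\max_i|\overline{X^i}|$ and $\max_i|\,\|X^i\|^2/n-1|$ are $O_\fP(\sqrt{\ell/n})$. Hence $n\rho_{ij}=X^i\cdot X^j+O_\fP(\ell)$ uniformly on $I_0\cup I_K$. It follows that $nL_{n,\tau}^2-V^2=O_\fP(\ell^{3/2}/\sqrt n)$.\hfill$\square$

\subsection{Proof of Lemma \ref{comp}}

We use the interpolation of \cite{Cha05,NPV14}. Write $X^i_k=v_i\cdot g_k$ with independent standard Gaussian vectors $g_k$, and let $\nabla$ be the gradient in $(g_1,\dots,g_n)$. With $\hat r_{ij}=X^i\cdot X^j/n$, the matrix
\[
\Theta_{\al\be}=\tfrac12\nabla F_\al\cdot\nabla F_\be=\tfrac12\big(r_{ii'}\hat r_{jj'}+\hat r_{ii'}r_{jj'}+r_{ij'}\hat r_{i'j}+\hat r_{ij'}r_{i'j}\big)
\]
is positive semidefinite. As $F_\al$ is a centered quadratic form, Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[F_\al\varphi(F)]=\sum_\be\E[\Theta_{\al\be}\,\partial_\be\varphi(F)]
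\end{equation}
for smooth $\varphi$ with bounded gradient. The same identity holds for $-F$. By \eqref{mgf}, $\E\max_{i,j}|\hat r_{ij}-r_{ij}|=O(\sqrt{\ell/n})$. Therefore $\Delta=\E\max_{\al,\be}|\Theta_{\al\be}-\E Z'_\al Z'_\be|\to0$.

For $\vartheta>0$, the function $m_\vartheta(x)=\vartheta^{-1}\log\sum_{\cI}e^{\vartheta x_\al}$ lies between $\max x$ and $\max x+2\ell/\vartheta$, and $\sum_{\al,\be}|\partial_\al\partial_\be m_\vartheta|\le2\vartheta$. Take $Z'$ independent of $F$. By \eqref{stein}, the derivative of $s\mapsto\E m_\vartheta(\pm\sqrt sF+\sqrt{1-s}Z')$ has modulus at most $\vartheta\Delta$. Hence
\[
\big|\E\max(\pm F)-\E\max Z'\big|\le\inf_{\vartheta>0}(\vartheta\Delta+2\ell/\vartheta)=o(\sqrt\ell).
\]
Finally, the Gaussian Poincar\'e inequality gives $\Var\max(\pm F)\le2\E\max_\al\Theta_{\al\al}=O(1)$.\hfill$\square$

\subsection{Proof of Lemma \ref{mimic}}

By Lemma \ref{md}(a), $\max_{I_K}|F_\al|\le(2+o_\fP(1))\sqrt\ell$. As $\gamma\ne0$, exceedances of sign $-\sigma$ in $I_K$ have vanishing probability. With $M=\max_{I_K}\sigma F_\al$, it is therefore enough to show that
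\[
\xi_n=\sqrt\ell\,\big(M+\sqrt n|\ep|-u(0)\big)\longrightarrow-\infty\quad\text{in probability.}
\]
We have $\xi_n\le\sqrt\ell(V-u(0))$ and $\sqrt\ell(u(y)-u(0))\to y/4$. By \eqref{G}, every subsequential limit in law $\xi$ of $\xi_n$ in $[-\infty,+\infty]$ satisfies $\fP(\xi>x)\le e^{-2x}$. So $\E e^{\kappa\xi}<\infty$ for $0<\kappa<2$. We fix such a $\kappa$ with $\kappa>2-|\gamma|$.

Let $H\ge0$ be smooth and bounded, with bounded derivative. Write $m_\vartheta=m_\vartheta(\sigma F)$ with $\cI=I_K$, and let $w_\al=\partial_\al m_\vartheta$, which is a probability vector. Applying \eqref{stein} to $w_\al H(m_\vartheta)$ and summing over $\al$, we get
\[
\E\Big[H(m_\vartheta)\sum_\al w_\al\sigma F_\al\Big]=\E\big[H'(m_\vartheta)\,w\cdot\Theta w\big]+\vartheta\,\E\Big[H(m_\vartheta)\Big(\sum_\al w_\al\Theta_{\al\al}-w\cdot\Theta w\Big)\Big].
\]
The last term is nonnegative, because $\Theta$ is positive semidefinite. Almost surely, ties occur only between identical polynomials $F_\al$. Letting $\vartheta\to\infty$, we obtain
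\[
\E[MH(M)]\ge\E[\Theta_{\al^*\al^*}H'(M)],
\]
where $\al^*$ is a maximizer. Choose $H$ so that $H(M)=\phi(\xi_n)$, where $\phi(x)=1-\exp(-se^{\kappa x})$ and $s>0$. Then $H'(M)=\sqrt\ell\,\phi'(\xi_n)$. We know that $\Theta_{\al^*\al^*}\to1$ in $L^1$. By Lemma \ref{comp}, $M/\sqrt\ell$ is asymptotically deterministic in $L^2$, and by \eqref{G} its upper limit is at most $2-|\gamma|$. Hence $\E\phi'(\xi)\le(2-|\gamma|)\E\phi(\xi)$. Dividing by $s$ and letting $s\to0$ gives
\[
\kappa\,\E e^{\kappa\xi}\le(2-|\gamma|)\,\E e^{\kappa\xi}.
\]
So $\xi=-\infty$ almost surely.\hfill$\square$

\subsection{Proof of Proposition \ref{diag}}

We compare two Gaussian observation models. In the diagonal model, $d=1$, $\cX=\ip$, and to $x=i$ we attach the unit vectors $x^0=v_i\otimes v_i$ and $x^1=v_i$. In the product model, $d=2$, $\cX=\ip^2$, and to $x=(i,j)$ we attach $x^0=v_i\otimes v_j$, $x^1=v_i$ and $x^2=v_j$. In both cases $x^0=x^1\otimes x^d$.

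For $h=(h_0,\dots,h_d)\in[0,5]^{d+1}$ put $s_h(x)=(\sqrt{\ell h_k}\,x^k)_{0\le k\le d}$. We observe $Y=s_h(x_*)+W$, where $x_*\in\cX$ and $W=(W^k)_k$ is standard Gaussian. For a probability $\mu$ on $\cX$, define
\begin{gather*}
\Lambda_\mu(h,Y)=\sum_x\mu(x)\exp\big(Y\cdot s_h(x)-\tfrac12\|s_h(x)\|^2\big),\\
g_\mu(x_*,h)=\ell^{-1}\,\E\log\Lambda_\mu(h,s_h(x_*)+W),\qquad f_\mu(h)=\sum_{x_*}\mu(x_*)g_\mu(x_*,h).
\end{gather*}
When $x_*$ has law $\mu$, the density of $Y$ with respect to the law of $W$ is $\Lambda_\mu$.

Given $Y$, draw $x$ and $x'$ independently, with weights proportional to the terms of $\Lambda_\mu$. Set $Q_k=x^k\cdot x_*^k$ and $Q'_k=x^k\cdot x'^k$. For any function $\varphi$ of $(x,x_*)$, integration by parts gives
\begin{equation}\label{ibp}
\E[\varphi\;W^k\cdot x^k]=\sqrt{\ell h_k}\;\E[\varphi\,(1-Q'_k)].
\end{equation}
Therefore $\partial_kg_\mu=\E[Q_k-Q'_k/2]$, and $|\partial_kg_\mu|\le3/2$. If $x_*$ has law $\mu$, then $x_*,x,x'$ are independent and identically distributed given $Y$. So $Q_k$ and $Q'_k$ have the same law, and
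\begin{equation}\label{der}
\partial_kf_\mu=\tfrac12\E Q_k=\tfrac12\E\big\|\E[x_*^k\mid Y]\big\|^2\in[0,\tfrac12].
\end{equation}
This quantity is nondecreasing in each $h_j$, since lowering $h_j$ amounts to adding independent noise to $Y$. The function $f_\mu$ is smooth in the open cube. As $Q_0=Q_1Q_d$, we also have
\[
e_\mu:=\partial_0f_\mu-2\,\partial_1f_\mu\,\partial_df_\mu=\tfrac12\Cov(Q_1,Q_d).
\]
For arbitrary vectors $v_i$ this error need not be small. The next lemma makes it small by restricting the prior.

\begin{lem}\label{extract}
Let $\pi$ be uniform on $\cX$, let $\cA\subset\cX$ satisfy $\pi(\cA)=p^{-o(1)}$, and let $c_n\to0$ with $c_n=p^{-o(1)}$. Along a subsequence, there are sets $\cS\subset\cA$ with $|\cS|\ge c_n|\cA|$ and a Lipschitz function $f$ such that, if $\mu$ is uniform on $\cS$ and $x_*$ has law $\mu$:
\begin{enumerate}
\item[(a)] $g_\pi(x,h)\to f(h)$ uniformly in $x\in\cS$ and $h$;
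\item[(b)] $\ell^{-1}\log\Lambda_\mu(h,Y)\to f(h)$ in $L^1$ for each $h$, and $f_\mu\to f$ uniformly;
\item[(c)] $\int|e_\mu(h)|\,dh\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The functions $g_\pi(x,\cdot)$ vanish at $0$ and are uniformly Lipschitz, so they lie in a fixed compact set for the uniform norm. Cover this set by at most $1/c_n$ balls with radius tending to $0$. One ball contains $g_\pi(x,\cdot)$ for at least $c_n|\cA|$ points of $\cA$, and these points form $\cS$. Along a subsequence, the centers of the selected balls converge to some $f$.

(b) The function $\log\Lambda_\pi$ is $O(\sqrt\ell)$-Lipschitz in $Y$. Gaussian concentration and (a) give $\ell^{-1}\log\Lambda_\pi(h,Y)\to f(h)$ in $L^1$. The variable $D=\log(\Lambda_\mu/\Lambda_\pi)$ satisfies $D\le-\log\pi(\cS)=o(\ell)$ and $\E e^{-D}=1$. So $\E|D|=o(\ell)$, which proves the first claim. The second follows by equicontinuity.

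(c) Fix $k$ and an interior point $h$ at which $f$ is differentiable; almost every $h$ is such a point. Let $b=\sqrt{h_k}$. Let $\phi_n(b')$ be the value of $\ell^{-1}\log\Lambda_\mu(h,s_h(x_*)+W)$ when $h_k$ is replaced by $b'^2$. By (b), $\phi_n$ converges pointwise in probability to a function $\phi$, which is differentiable at $b$. Put
\[
R=\ell^{-1/2}\,W^k\cdot x^k+b(2Q_k-1).
\]
Replacing $b$ by $b\pm w$ adds $\pm w\ell R+w^2\ell(Q_k-\frac12)$ to the exponent of the term $x$. Hence
\[
\ell^{-1}\log\E\big[e^{\pm w\ell R}\mid x_*,W\big]\le\phi_n(b\pm w)-\phi_n(b)+\tfrac32w^2 .
\]
The conditional Markov inequality, with $w>0$ small and fixed, shows that $R\to\phi'(b)$ in probability. Moreover $R$ is bounded in $L^2$, since $\E\max_x(W^k\cdot x^k)^2=O(\ell)$. Thus $\Cov(Q_k,R)\to0$. On the other hand, by \eqref{ibp} and the Cauchy--Schwarz inequality,
\[
\Cov(Q_k,R)=2b\Var Q_k-b\Cov(Q_k,Q'_k)\ge b\Var Q_k.
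\]
So $e_\mu\to0$ almost everywhere, and dominated convergence applies.
\end{proof}

\begin{lem}\label{flow}
In the setting of Lemma \ref{extract}, let $\kappa\in\{2,4\}$. Let $B_n$ be $C^1$ vector fields on $]0,5[^{d+1}$ with nonnegative divergence, whose component $0$ equals $-\kappa$ and whose other components lie in $[0,4]$. Then there are solutions of $h'=B_n(h)$ on $[0,1]$ such that $h(0)\to(\kappa,0,\dots,0)$ and $\int_0^1|e_\mu(h(s))|\,ds\to0$.
\end{lem}

\begin{proof}
Take $h(0)$ uniform in $(\kappa,0,\dots,0)+]0,w[^{d+1}$, with $w<1$. The solution stays in the open cube. The map $h(0)\mapsto h(s)$ is injective, and its Jacobian is at least $1$ by Liouville's formula. So the mean of $\int_0^1|e_\mu(h(s))|\,ds$ is at most $w^{-d-1}\int|e_\mu|$. It suffices to let $w\to0$ slowly.
\end{proof}

We now prove the proposition. It is enough to obtain the conclusion along a subsequence of any given subsequence.

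\medskip\noindent\textbf{Step 1: a homogeneous set of indices.}
By a diagonal argument, there is $c_n\to0$ with $c_n=p^{-o(1)}$ such that \eqref{P} holds uniformly over all sets of size at least $c_n^2p$. Apply Lemma \ref{extract} to the diagonal model with $\cA=T$. We obtain a set $T'\subset T$ which satisfies \eqref{P}, the uniform law $\mu$ on $T'$, and a limit $f$. Put $\psi(z)=f(0,z)$. By \eqref{der}, $\psi$ is convex with slopes in $[0,\frac12]$, and $\psi(0)=0$.

\medskip\noindent\textbf{Step 2: use of \eqref{P}.}
In the product model, let $\pi$ be the uniform law and $\bar h=(4,0,0)$. Fix $c>0$ and put
\[
\cA=\{x\in T'\times T':\ g_\pi(x,\bar h)\le c\}.
\]
We claim that $\pi(\cA)=p^{-o(1)}$. At $\bar h$ only the component $0$ of the observation matters, so we may consider $\Lambda=\Lambda_\pi(\bar h,G)$. Since $\E\Lambda=1$, we have $\log\Lambda\le c\ell/2$ with probability tending to $1$.

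Let $0<w<\min(c/9,c^2/256,1)$ and $C_x=\{|G\cdot x^0-2\sqrt\ell|\le w\sqrt\ell\}$, so that $\fP(C_x)\le p^{-2+2w}$. The mean of $\max_{T'\times T'}Z_{ij}$ is at most $2\sqrt\ell$ and its variance is at most $1$. So, by \eqref{P}, with probability tending to $1$ some $C_x$ with $x\in T'\times T'$ occurs.

Let $x\in(T'\times T')\setminus\cA$, and condition on a value of $G\cdot x^0$ allowed by $C_x$. Then $G$ can be coupled with $2\sqrt\ell\,x^0+W^0$ so that the two differ only in the direction $x^0$, by at most $w\sqrt\ell+1$ in mean. As $\log\Lambda$ is $2\sqrt\ell$-Lipschitz, its conditional mean is at least
\[
c\ell-2\sqrt\ell\,(w\sqrt\ell+1)\ge3c\ell/4
\]
for large $n$. Gaussian concentration then gives
\[
\fP\big(C_x,\ \log\Lambda\le c\ell/2\big)\le p^{-2+2w-c^2/128}=o(p^{-2}).
\]
Therefore, with probability tending to $1$, some $C_x$ with $x\in\cA$ occurs. This forces $|\cA|\,p^{-2+2w}\ge1-o(1)$. Since $w$ can be arbitrarily small, the claim follows.

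Apply Lemma \ref{extract} to this set $\cA$. Along a further subsequence, we obtain a law $\tilde\mu$ and a limit $\tilde f$. At $h_0=0$, the function $\Lambda_\pi$ is a product of two functions of the diagonal model. Property (a), in both models, therefore gives
\begin{equation}\label{ends}
\tilde f(4,0,0)\le c,\qquad\tilde f(0,h_1,h_2)=\psi(h_1)+\psi(h_2).
\end{equation}

\medskip\noindent\textbf{Step 3: a bound on $\psi$.}
Fix $q\in[0,1]$ and apply Lemma \ref{flow} to $B_n=(-4,\,4q,\,8\partial_1f_{\tilde\mu})$, whose divergence is $8\partial_2\partial_1f_{\tilde\mu}\ge0$. Along the solution,
\[
\frac d{ds}f_{\tilde\mu}(h(s))=\frac q2\,h_2'(s)-4e_{\tilde\mu}(h(s)).
\]
We integrate, use \eqref{ends}, and let $n\to\infty$ and then $c\to0$. This yields
\begin{equation}\label{minmax}
\psi(4q)+\min_{0\le z\le4}\Big(\psi(z)-\frac{qz}2\Big)\le0\qquad\text{for all }q\in[0,1].
\end{equation}
Let $q$ maximize $\psi(4q)-q^2$ on $[0,1]$. If $q=0$, the maximum is $0$. If $0<q<1$, maximality and convexity give $\psi'(4q)=q/2$, so the minimum in \eqref{minmax} is attained at $z=4q$. This is also true if $q=1$, because the slopes of $\psi$ are at most $\frac12$. In these two cases \eqref{minmax} reads $2(\psi(4q)-q^2)\le0$. We conclude that
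\begin{equation}\label{psi}
\psi(z)\le z^2/16\qquad\text{for }0\le z\le4.
\end{equation}

\medskip\noindent\textbf{Step 4: return to the diagonal model.}
Apply Lemma \ref{flow} to $B_n=(-2,\,8\partial_1f_\mu)$, whose divergence is $8\partial_1^2f_\mu\ge0$. Along the solution,
\[
\frac d{ds}f_\mu(h(s))=\frac{h_1'(s)^2}{16}-2e_\mu(h(s)).
\]
Integrating, and using Jensen's inequality and \eqref{psi}, we obtain
\[
f(2,0)\le\max_{0\le z\le4}\big(\psi(z)-z^2/16\big)\le0.
\]
Now let $Y=\sqrt{2\ell}\,v_{i_*}\otimes v_{i_*}+G$ with $i_*$ uniform on $T'$, and let $\Lambda_\mu$ be its density with respect to the law of $G$. By Lemma \ref{extract}(b), $\log\Lambda_\mu(Y)\le o_\fP(\ell)$. Consider the set
\[
\mathcal E=\Big\{A\in\R^p\otimes\R^p:\ \max_{i\in T}A\cdot(v_i\otimes v_i)>(\sqrt2-\eta)\sqrt\ell\Big\}.
\]
Taking $i=i_*$ shows that $\fP(Y\in\mathcal E)\to1$. Hence $\fP(G\in\mathcal E)=\E[\mathbf 1_{Y\in\mathcal E}/\Lambda_\mu(Y)]\ge p^{-o(1)}$.\hfill$\square$

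\subsection{Proof of Proposition \ref{exist}}

Let $N=\tau+K$. The trigonometric polynomial $P(\theta)=p^{-1}\sum_{j,k}r_{jk}\cos((j-k)\theta)$ is nonnegative, has mean $1$, and has degree at most $N$. Bounding the central entries by $1$, we get
\[
0\le P(\theta)\le2\tau+2\ep\sum_{k=\tau}^N\Big(1-\frac kp\Big)\cos k\theta .
\]
If $\ep<0$, the choice $\theta=0$ gives $K|\ep|\le(1+o(1))\tau$. If $\ep>0$, take $\theta=3\pi/(2N)$. By comparison with an integral, the sum is at most $-(\frac2{3\pi}-o(1))N+\tau+2$. So $N\ep\le(\frac{3\pi}2+o(1))\tau$. This proves the first inequality.

Hardy's inequality \cite[Section 3.6]{Dur70} states that
\[
\sum_{k\ge0}\frac{|a_k|}{k+1}\le\frac12\int_0^{2\pi}\Big|\sum_{k\ge0}a_ke^{\mathrm ik\theta}\Big|\,d\theta.
\]
We apply it to $e^{\mathrm iN\theta}P(\theta)$, for which $a_k=\ep(1-(N-k)/p)$ when $0\le k\le K$. This gives $|\ep|(1-N/p)\log(K+2)\le\pi$, and the second inequality follows.\hfill$\square$

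\begin{thebibliography}{HJPQ26}
\small
\bibitem[AGG89]{AGG89} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 1989.
\bibitem[BCZ21]{BCZ21} M. Boucher, D. Chauveau and M. Zani. Coherence of high-dimensional random matrices in a Gaussian case: application of the Chen--Stein method. arXiv:2110.06574, 2021.
\bibitem[BK06]{BK06} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem[BM19]{BM19} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.
\bibitem[BMM17]{BMM17} J. Barbier, N. Macris and L. Miolane. The layered structure of tensor estimation and its mutual information. arXiv:1709.10368, 2017.
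\bibitem[Cha05]{Cha05} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.
\bibitem[Che26]{Che26} Y. Chen. Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392, 2026.
\bibitem[CJ11]{CJ11} T. T. Cai and T. Jiang. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. \emph{Ann. Statist.} 39, 2011.
\bibitem[Der85]{Der85} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 1985.
\bibitem[Dur70]{Dur70} P. L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem[Ehr83]{Ehr83} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem[FJ19]{FJ19} J. Fan and T. Jiang. Largest entries of sample correlation matrices from equi-correlated normal populations. \emph{Ann. Probab.} 47, 2019.
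\bibitem[HJPQ26]{HJPQ26} J. Heiny, T. Jiang, T. Pham and Y. Qi. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306, 2026.
\bibitem[Jia04]{Jia04} T. Jiang. The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem[JP23]{JP23} T. Jiang and T. Pham. Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102, 2023.
\bibitem[NPV14]{NPV14} I. Nourdin, G. Peccati and F. Viens. Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 2014.
\bibitem[PV18]{PV18} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 2018.
\bibitem[SZ14]{SZ14} Q.-M. Shao and W.-X. Zhou. Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. \emph{Ann. Probab.} 42, 2014.
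\end{thebibliography}

\end{document}
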